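\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bd}{\mathbf d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\K}{\mathbb K}

\begin{document}
\title{Isospectral Steering of a Continuum of Mobilities:\\ Exact Reachability and Unique Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the differential Lyapunov equation for a mixture of particle species that share an initial covariance and a symmetric time-varying gain, but have different mobilities. The mobilities range over an interval, or any set with an accumulation point, and a terminal covariance is prescribed exactly for each. In this setting we determine the reachable set under gains with fixed eigenvalues, in every dimension and from every positive definite initial covariance. Apart from conditions that involve neither the eigenvalues of the gain nor the horizon, the majorization inequalities of Sabbagh and Georgiou are necessary and sufficient. Every reachable target has a unique minimum-attention protocol, which is isospectral and minimizes all convex spectral costs at once. We also determine which isospectral protocols are optimal for the mixture; all continuous ones are.

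These results rest on a factorization theorem for entire matrix functions of exponential type that are unitary on the imaginary axis and equal to the identity at the origin. Such a function is generated by a gain with a given spectrum if and only if the growth rates of its compounds satisfy a majorization condition, and the gain is unique exactly in the case of equality. The case of rank-one gains is due to Potapov, Brodski\u{\i} and Kisilevski\u{\i}.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study what can be achieved by rotating the eigenvectors of a symmetric gain $A_t$ whose eigenvalues $\bd=(d_1,\ldots,d_n)$ are held fixed. Sabbagh and Georgiou \cite{SG} posed this question for the equation $\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t$, after it had been noticed that gains minimizing shear or Brockett's attention \cite{Brockett} are isospectral \cite{SEAG}. They proved that
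\begin{equation}\label{eq:SG}
\log\blambda(\Sigma_T)\prec\log\blambda(\Sigma_0)+2T\bd
\end{equation}
is necessary for reachability, and sufficient when $\Sigma_0$ is isotropic. They asked for the reachable set from a general $\Sigma_0$, for that of the state-transition matrix, and for a way to recognize optimal protocols in the sense of Kalman's inverse problem. They also suggested that majorization might absorb the non-convexity of the optimization.

We answer these questions for ensembles whose members feel the common potential with different strengths. Specifically, a particle of \emph{mobility} $z$ obeys $\dot{\mathbf x}_t=zA_t\mathbf x_t$, and $z$ ranges over a continuum. This is the noise-free model of particles of different sizes in one trap. For imaginary $z$, it describes quantum systems driven by a field of non-uniform amplitude. For bilinear ensembles of this kind, Lie brackets give approximate controllability \cite{LK}, whereas exact controllability fails, cf.\ \cite{BCR}. Our purpose is to say precisely what is reachable, how fast, and at what cost. We do not give a finite-dimensional description of the reachable set for a single mobility.

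The state-transition matrix $X(z)$ is an entire function of $z$, and the growth rates of its compounds define a vector $\btau(X)\in\mathbb R^n$. Our main result, Theorem~\ref{thm:main}, states that the only obstruction to generating $X$ with spectrum $\bd$ in time $T$ is the condition $\btau(X)\prec T\bd$, and that for $T\bd=\btau(X)$ there is exactly one way to do so. We deduce that \eqref{eq:SG}, imposed for all positive mobilities, is the only restriction that $\bd$ and $T$ place on the covariances, whatever $\Sigma_0$ may be. We also deduce that the non-convex minimum-attention problem for the mixture has a unique solution, of cost $\|\btau(X)\|^2/T$.

Recovering $A_t$ from $X(z)$ is the inverse monodromy problem for canonical systems of definite signature. Potapov \cite{Potapov} proved that a solution exists among gains $A_t\ge0$ of unit trace, and Brodski\u{\i} and Kisilevski\u{\i} showed that it is unique only when $X$ and $\det X$ have the same exponential type; see \cite{Brodskii} and \cite[Chapter 8]{AD}. The entries of $\btau(X)$ occur in that theory as the sizes of the Jordan cells of a Volterra operator. These results amount to Theorem~\ref{thm:main} for $\bd=(1,0,\ldots,0)$ and, after a scalar shift, for $n=2$. For general spectra, uniqueness theorems such as Malamud's \cite{Malamud} concern systems with a summable potential, which correspond to absolutely continuous eigenvectors. Theorem~\ref{thm:main} covers all spectra with no regularity assumption, and thereby selects a unique solution for \emph{every} monodromy matrix. To our knowledge this is new for $n\ge3$.

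Three other lines of work are close to ours. The discrete counterpart is the factorization of paraunitary polynomials, used for filter banks \cite{Vaid} and quantum signal processing \cite{LLL}. Its interpretation in terms of Bruhat--Tits buildings \cite{Mitchell} suggested our method (Remark~\ref{rem:building}). The use of permuted copies of the spectrum goes back to \cite{KBG}, and is the device of \cite[Theorem 10]{SG}. Finally, for $n=2$ our optimality criterion says that the hyperbolic development of a planar path without retracing grows at the rate of its length. This circle of questions originates with Hambly and Lyons \cite{HL}. Their length problem was recently settled by Medwed \cite{Medwed} and, by way of hyperbolic development, by Schell \cite[Theorem 3.20]{Schell}. Theorem~\ref{thm:kalman} is a higher-rank, vector-valued counterpart of the latter result.

Section~\ref{sec:problem} formulates the problems and Section~\ref{sec:results} states the results. Section~\ref{sec:background} develops the tools, and Section~\ref{sec:proof} proves the main theorem. Sections~\ref{sec:reversal} and \ref{sec:optimal} treat covariances and optimality. Section~\ref{sec:further} gives consequences for finite mixtures and quantum ensembles. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists open questions.

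\subsection*{Notation}

We write $\mathbb S^n$ and $\mathbb S^n_{++}$ for the real symmetric and the positive definite $n\times n$ matrices, $\blambda(A)$ for the vector of eigenvalues in decreasing order, and $\|\cdot\|$ for the Euclidean or spectral norm. The compound $\wedge^kX$ is the matrix of $k\times k$ minors of $X$. For $\mathbf a\in\mathbb R^n$, $\mathbf a^\downarrow$ is its decreasing rearrangement, $m_k(\mathbf a)$ is the sum of its $k$ largest entries (with $m_0=0$), and $e^{z\mathbf a}:=\diag(e^{za_1},\ldots,e^{za_n})$. Majorization $\mathbf a\prec\mathbf b$ means that $m_k(\mathbf a)\le m_k(\mathbf b)$ for all $k$, with equality for $k=n$. Equivalently, $\mathbf a$ is a convex combination of permutations of $\mathbf b$ \cite{MOA}. A function has \emph{exponential type} if it is bounded by $Ce^{c|z|}$ for some constants $C,c$.

\section{The problem of isospectral ensemble controllability}\label{sec:problem}

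Fix $T>0$, a covariance $\Sigma_0\in\mathbb S^n_{++}$, and a set $Z\subset\mathbb R$ of mobilities that has an accumulation point in $\mathbb R$. A \emph{protocol} is an integrable function $A:[0,T]\to\mathbb S^n$; protocols that agree almost everywhere are identified. Given $D=\diag(\bd)$ with $d_1\ge\cdots\ge d_n$, a \emph{$D$-protocol} is one of the form
\[
A_t=U_tDU_t^\top,\qquad U_t\in O(n).
\]
The covariance of the species of mobility $z$ obeys
\begin{equation}\label{eq:lyap}
\dot\Sigma_t(z)=z\big(A_t\Sigma_t(z)+\Sigma_t(z)A_t\big),\qquad \Sigma_0(z)=\Sigma_0 .
\end{equation}
Thus $\Sigma_t(z)=X_t(z)\Sigma_0X_t(z)^\top$, where
\begin{equation}\label{eq:X}
\dot X_t(z)=zA_tX_t(z),\qquad X_0(z)=I.
\end{equation}
We solve \eqref{eq:X} for all $z\in\mathbb C$ and set $X_{t,s}:=X_tX_s^{-1}$. We call $X_T(\cdot)$ the \emph{response} of the protocol and $\Sigma_T(\cdot)$ its terminal \emph{profile}. Both are entire, and so are determined by their values on $Z$.

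\begin{problem}\label{prob:reach}
Determine the responses of $D$-protocols, and the set $\mathcal R_Z(\Sigma_0,D,T)$ of their terminal profiles on $Z$.
\end{problem}

By a \emph{convex spectral cost} we mean a functional
\[
J_\varphi(A)=\int_0^T\varphi(\blambda(A_t))\,dt
\]
with $\varphi:\mathbb R^n\to\mathbb R$ convex and permutation invariant. Examples are the attention $\int\tr(A_t^2)\,dt$, the costs $\int\tr f(A_t)\,dt$ with $f$ convex, and the integrated spread $\int(\lambda_1(A_t)-\lambda_n(A_t))\,dt$.

\begin{problem}\label{prob:opt}
Minimize $J_\varphi$ over all protocols with a given terminal profile on $Z$. Conversely, decide whether a given $D$-protocol is a minimizer.
\end{problem}

\section{Conditions for Reachability and Optimality}\label{sec:results}

Let $\cG$ be the set of entire $n\times n$ matrix functions $X$ of exponential type that are real on the real axis, unitary on the imaginary axis, and satisfy $X(0)=I$. We call them \emph{lossless}. The \emph{type vector} $\btau(X)=(\tau_1,\ldots,\tau_n)$ is defined by
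\begin{equation}\label{eq:type}
\tau_1+\cdots+\tau_k=\limsup_{x\to+\infty}\frac1x\log\|\wedge^k\!X(x)\|,\qquad k=1,\ldots,n.
\end{equation}
Lemma~\ref{lem:smith} will show that its entries are finite and in decreasing order.

\begin{theorem}\label{thm:main}
A function $X$ is the response of a $D$-protocol on $[0,T]$ if and only if
\[
X\in\cG\quad\text{and}\quad\btau(X)\prec T\bd .
\]
In that case, the $D$-protocol is unique if and only if $\btau(X)=T\bd$.
\end{theorem}

In particular, each $X\in\cG$ is the response of exactly one protocol on $[0,T]$ with the constant spectrum $\btau(X)/T$. We call it the \emph{canonical protocol} of $X$. The next theorem completes the solution of Problem~\ref{prob:reach}.

\begin{theorem}\label{thm:cov}
A profile on $Z$ belongs to $\mathcal R_Z(\Sigma_0,D,T)$ if and only if it extends to an entire function $\Sigma(z)$ such that
\begin{itemize}
\item[i)] $\Sigma$ has exponential type, is real symmetric on the real axis, and $\Sigma(0)=\Sigma_0$;
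\item[ii)] $\Sigma(z)\Sigma(-z)$ has the characteristic polynomial of $\Sigma_0^2$ for every $z$;
\item[iii)] $\log\blambda(\Sigma(x))\prec\log\blambda(\Sigma_0)+2xT\bd$ for every $x>0$.
\end{itemize}
Conditions i) and ii) alone hold if and only if $\Sigma=X\Sigma_0X^\top$ for some $X\in\cG$. This $X$ is unique, and iii) is then equivalent to $\btau(X)\prec T\bd$.
\end{theorem}

\begin{remark}\label{rem:time}
Conditions i) and ii) force $\Sigma(x)>0$ for real $x$, so iii) makes sense. If they hold, $\det\Sigma(z)$ is constant, and $D\ne0$ is traceless, then the profile is reachable precisely when
\[
T\ge\max_{1\le k<n}\frac{m_k(\btau(X))}{m_k(\bd)} .
\]
\end{remark}

By Theorem~\ref{thm:cov}, prescribing the profile is the same as prescribing the response. The next two theorems therefore solve Problem~\ref{prob:opt}.

\begin{theorem}\label{thm:opt}
Let $X\in\cG$. Among all protocols on $[0,T]$ with response $X$, the canonical protocol minimizes every convex spectral cost, and the minimum is $T\varphi(\btau(X)/T)$. If $\varphi$ is strictly convex, there is no other minimizer.
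\end{theorem}

Call $k\in\{1,\ldots,n-1\}$ a \emph{gap} of $D$ if $d_k>d_{k+1}$.

\begin{theorem}\label{thm:kalman}
For a $D$-protocol $A$, the following are equivalent.
\begin{itemize}
\item[a)] For some strictly convex $\varphi$, $A$ minimizes $J_\varphi$ among the protocols with the same response.
\item[b)] $A$ is canonical, that is, $\btau(X_T)=T\bd$.
\item[c)] There is $\delta>0$ such that $\tau_k(X_{t,s})\neq\tau_{k+1}(X_{t,s})$ whenever $0<t-s<\delta$ and $k$ is a gap of $D$.
\end{itemize}
These conditions hold if $A$ is continuous. If $A_t=U_jDU_j^\top$ on the $j$-th of finitely many consecutive intervals of positive length, they hold if and only if, for every $j$ and every gap $k$, the leading $k\times k$ minor of $U_{j+1}^\top U_j$ is nonzero.
\end{theorem}

Condition c) is local in time, and asks only that the growth rates remain distinct. The theorem says that this already forces them to be as large as the spectrum allows.

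\section{Background and Technical Lemmas}\label{sec:background}

\subsection{Three facts from function theory}

For a function $f$ defined on a ray $x\ge c$, let
\[
h(f):=\limsup_{x\to+\infty}\frac1x\log|f(x)|,\qquad h(0)=-\infty .
\]
Let $H^2_r$ be the Hardy space of $1\times r$ row vectors on the half-plane $\re z>0$. We use the following classical results.

\begin{itemize}
\item[-] \emph{Phragm\'en--Lindel\"of} \cite[Theorem 6.2.4]{Boas}. If $f$ is analytic and of exponential type on $\re z\ge c$, $|f|\le M$ on $\re z=c$, and $h(f)\le a$, then $|f(z)|\le Me^{a(\re z-c)}$ on $\re z\geq c$. Testing on unit vectors gives the same bound for matrix functions.
\item[-] \emph{Mean type} \cite[Theorems 9 and 10]{dB}. If $f\not\equiv0$ is bounded and analytic on $\re z>0$, then $h(f)$ is finite, and $e^{zh(f)}$ is the exponential factor in the Nevanlinna factorization of $f$. Hence $h(fg)=h(f)+h(g)$ for such functions.
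\item[-] \emph{Beurling--Lax} \cite{Lax}. A nonzero closed subspace of $H^2_n$ that is invariant under multiplication by $e^{-sz}$, $s\ge0$, equals $H^2_r\Theta$ for some $r\le n$. Here $\Theta$ is a bounded analytic $r\times n$ function with $\Theta\Theta^*=I_r$ a.e.\ on the imaginary axis, unique up to a constant unitary left factor.
\end{itemize}

\subsection{The growth rate as a valuation}

Let $\cB$ be the ring of entire functions of exponential type that are real on the real axis and bounded on the imaginary axis. If $f\in\cB$ and $a$ is large, then $e^{-az}f$ is bounded on $\re z>0$. Hence $h$ is finite on $\cB\setminus\{0\}$, and
\begin{equation}\label{eq:val}
h(fg)=h(f)+h(g),\qquad h(f+g)\le\max\{h(f),h(g)\}.
\end{equation}
Setting $h(f/g):=h(f)-h(g)$ extends $h$, together with \eqref{eq:val}, to the field of fractions $\K$ of $\cB$.

For a vector or matrix $F$ over $\K$, let $h(F)$ be the largest value of $h$ on its entries. Then $h(FF')\le h(F)+h(F')$, with equality for a column times a row, and $h(F+E)=h(F)$ whenever $h(E)<h(F)$. If the entries lie in $\cB$, then $h(F)=\limsup x^{-1}\log\|F(x)\|$. Define
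\[
\cU:=\{P\in GL(n,\K)\mid h(P)\le0,\ h(\det P)=0\}.
\]
By Cramer's rule $\cU$ is a group, so multiplication by $P\in\cU$ on either side preserves $h$. The same is true of multiplication by $\wedge^kP$, because $h(\wedge^kP^{\pm1})\le0$.

\begin{lemma}[Diagonal form]\label{lem:smith}
Every $F\in GL(n,\K)$ can be written as
\begin{equation}\label{eq:smith}
F=Pe^{z\btau}Q,\qquad P,Q\in\cU,\quad\tau_1\ge\cdots\ge\tau_n .
\end{equation}
The vector $\btau=:\btau(F)$ is determined by $m_k(\btau)=h(\wedge^kF)$, in agreement with \eqref{eq:type}. It is unchanged when $F$ is multiplied on either side by an element of $\cU$, and
\begin{equation}\label{eq:triangle}
\btau(e^{z\mathbf a})=\mathbf a^\downarrow,\qquad\btau(F^{-1})=(-\btau(F))^\downarrow,\qquad\btau(FF')\prec\btau(F)+\btau(F').
\end{equation}
\end{lemma}

\begin{proof}
Permute rows and columns to bring an entry with the largest $h$ to position $(1,1)$, and use it to clear the first row and column. The multipliers have $h\le0$, so the elementary matrices lie in $\cU$, and no remaining entry has larger $h$ than the pivot. By induction we reach $\diag(f_1,\ldots,f_n)$ with $\tau_i:=h(f_i)$ in decreasing order. Absorbing $\diag(f_ie^{-z\tau_i})\in\cU$ into $P$ gives \eqref{eq:smith}.

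Taking compounds gives $h(\wedge^kF)=h(\wedge^ke^{z\btau})=m_k(\btau)$. The last relation in \eqref{eq:triangle} follows from $\wedge^k(FF')=\wedge^kF\wedge^kF'$, with \eqref{eq:val} giving equality at $k=n$. The other assertions are immediate from \eqref{eq:smith}.
\end{proof}

\subsection{Technical lemmas}

Unitarity on the imaginary axis gives $X(z)^{-1}=X(-\bar z)^*=X(-z)^\top$ for $X\in\cG$. Thus $\cG$ is a subgroup of $GL(n,\K)$. We first bound a lossless function near $z=0$ by its growth at infinity.

\begin{lemma}[Bernstein inequality]\label{lem:bernstein}
Let $X\in\cG$ and $\rho=\max_i|\tau_i(X)|$. Then $\|X(z)\|\le e^{\rho|z|}$, the matrix $X'(0)$ is symmetric with $\blambda(X'(0))\prec\btau(X)$, and
\[
\|X(z)-I-zX'(0)\|\le2e\rho^2|z|^2\qquad\text{when }\rho|z|\le\tfrac12 .
\]
In particular $\btau(X)=0$ only for $X=I$, and $\cG\cap\cU=\{I\}$.
\end{lemma}

\begin{proof}
The compounds of $X$ are unitary on the imaginary axis, so by Phragm\'en--Lindel\"of
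\begin{equation}\label{eq:PL}
\|\wedge^k\!X(z)\|\le e^{m_k(\btau(X))\re z},\qquad\re z\ge0 .
\end{equation}
The case $k=1$, for $X$ and for $X^{-1}$, gives $\|X(z)\|\le e^{\rho|z|}$ on both half-planes. If $\rho=0$, then $X$ is constant. Otherwise, Cauchy's estimate on $|z|=1/\rho$ bounds the $j$-th Taylor coefficient by $e\rho^j$, and summing gives the remainder estimate.

Differentiating $X(z)X(-z)^\top=I$ shows that $B=X'(0)$ is symmetric. As $x\downarrow0$, the singular values of $X(x)$ are $1+x\lambda_i(B)+O(x^2)$, and $\|\wedge^k\!X(x)\|$ is the product of the $k$ largest. Thus \eqref{eq:PL} gives $m_k(\blambda(B))\le m_k(\btau(X))$. The same inequality for $X^{-1}$ gives equality at $k=n$.
\end{proof}

The second inequality in \eqref{eq:sandwich} below is the compound-matrix estimate of \cite{SG}.

\begin{lemma}[Trajectories]\label{lem:traj}
For every protocol and $s<t$, we have $X_{t,s}\in\cG$ and
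\begin{equation}\label{eq:sandwich}
\blambda\Big(\int_s^tA_r\,dr\Big)\prec\btau(X_{t,s})\prec\int_s^t\blambda(A_r)\,dr .
\end{equation}
Consequently,
\begin{equation}\label{eq:speed}
\blambda(A_s)=\lim_{t\downarrow s}\frac{\btau(X_{t,s})}{t-s}\qquad\text{for a.e. }s.
\end{equation}
Conversely, let $X_t\in\cG$, $t\in[0,T]$, satisfy $X_0=I$ and $\max_i|\tau_i(X_tX_s^{-1})|\le L|t-s|$ for a constant $L$. Then $X_t$ solves \eqref{eq:X} for a bounded protocol.
\end{lemma}

\begin{proof}
The Picard series shows that $X_{t,s}$ is entire, of exponential type, and real on the real axis. For imaginary $z$ it is unitary, since $zA_t$ is skew-Hermitian. As $X_{t,s}'(0)=\int_s^tA_r\,dr$, the first inequality is Lemma~\ref{lem:bernstein}.

The compound $W_t=\wedge^kX_{t,s}(x)$ satisfies $\dot W_t=xA_t^{[k]}W_t$, where the additive compound $A_t^{[k]}$ is symmetric with largest eigenvalue $m_k(\blambda(A_t))$. Hence $\log\|W_t\|\le x\int_s^tm_k(\blambda(A_r))\,dr$ for $x>0$, with equality when $k=n$. This proves the second inequality. Then \eqref{eq:speed} holds at every Lebesgue point of $A$.

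For the converse let $B_t=X_t'(0)$, so that $(X_tX_s^{-1})'(0)=B_t-B_s$. By Lemma~\ref{lem:bernstein}, $\|B_t-B_s\|\le L|t-s|$ and $\|X_s(z)\|\le e^{LT|z|}$. For fixed $z$, the same lemma gives
\[
X_t(z)-X_s(z)=z(B_t-B_s)X_s(z)+O(|t-s|^2),
\]
uniformly in $s$ and $t$. Thus $t\mapsto X_t(z)$ is Lipschitz and solves \eqref{eq:X} with $A_t=\dot B_t$.
\end{proof}

The last lemma turns arbitrary invertible matrices over $\K$ into lossless functions. It is a form of Potapov's inner--outer factorization \cite{Potapov} in which only the singular factor at infinity is retained.

\begin{lemma}[Lossless factor]\label{lem:factor}
Every $F\in GL(n,\K)$ has a unique factorization $F=G\,[F]$ with $G\in\cU$ and $[F]\in\cG$.
\end{lemma}

\begin{proof}
Uniqueness follows from $\cG\cap\cU=\{I\}$. A scalar matrix $cI$ factors as $(ce^{-zh(c)}I)(e^{zh(c)}I)$, so for existence we may multiply $F$ by a nonzero scalar. We may therefore assume that $F$ has entries in $\cB$ and $h(F)\le0$. Then $F$ is bounded on $\re z\ge0$. Put $a:=-h(\det F)\ge0$, and use the Beurling--Lax theorem to write
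\[
\mathcal M:=\overline{H^2_nF+e^{-az}H^2_n}=H^2_r\Theta .
\]
The rows of $F/(1+z)$ and of $e^{-az}I/(1+z)$ lie in $\mathcal M$. Therefore
\[
F=G\Theta,\qquad e^{-az}I=Y\Theta,
\]
where $G/(1+z)$ and $Y/(1+z)$ have rows in $H^2_r$. The second identity forces $r=n$. The boundary values $G=F\Theta^*$ and $Y=e^{-az}\Theta^*$ are bounded, so $G$ and $Y$ are bounded on $\re z>0$ by Smirnov's maximum principle.

On the imaginary axis, $\Theta$ has the same boundary values a.e.\ as $e^{-az}Y(-\bar z)^*$, which is analytic and $O(e^{a|z|})$ on $\re z<0$. By Morera's theorem, $\Theta$ extends to an entire function of exponential type, unitary on the imaginary axis. Choose the free unitary factor so that $\Theta(0)=I$. Since $\mathcal M$ is invariant under $f(z)\mapsto\overline{f(\bar z)}$, uniqueness in the Beurling--Lax theorem shows that $\Theta$ is real on the real axis. Thus $\Theta\in\cG$. It follows that $G=F\Theta^{-1}$ has entries in $\cB$, with $h(G)\le0$.

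It remains to show that $h(\det G)\ge0$, that is, $h(\det\Theta)\le-a$. Let $R=R_1F+e^{-az}R_2$, where $R_1,R_2$ are square matrices with rows in $H^2_n$. These are bounded on $\re z\ge1$, and there $\det R-\det R_1\det F$ is $e^{-az}$ times a bounded function. Hence $h(\det R)\le-a$. On $\re z=1$ we have $|\det R|\le C\|R\|_{H^2}^n$, with $C$ depending only on $n$. By Phragm\'en--Lindel\"of,
\[
|\det R(x)|\le C\|R\|_{H^2}^n\,e^{-a(x-1)},\qquad x\ge1 .
\]
This inequality passes to $H^2$ limits, so it holds for every square $R$ with rows in $\mathcal M$. The choice $R=\Theta/(1+z)$ gives $h(\det\Theta)\le-a$.
\end{proof}

\begin{remark}\label{rem:building}
The quotient $\cU\backslash GL(n,\K)$ is the Euclidean building of diagonalizable ultrametric norms on $\K^n$ \cite{GI,Parreau}, with vector-valued distance $\btau$. Lemma~\ref{lem:factor} identifies this building with $\cG$, just as polynomial loops are identified with the vertices of a discrete building \cite{Mitchell}. Lemma~\ref{lem:traj} identifies bounded protocols with Lipschitz paths in it. The next section uses the ideas that two points lie in a common flat and are joined by a unique segment, but requires no result about buildings.
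\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Necessity is contained in Lemma~\ref{lem:traj}.

\medskip\noindent\emph{Existence.}
Let $X\in\cG$ with $\btau:=\btau(X)\prec T\bd$, and write $X=Pe^{z\btau}Q$ as in \eqref{eq:smith}. Since $\btau/T$ is a convex combination of permutations of $\bd$, there is a piecewise linear path $\bgamma:[0,T]\to\mathbb R^n$ from $0$ to $\btau$ whose velocities are permutations of $\bd$. Define
\begin{equation}\label{eq:synthesis}
X_t:=[\,e^{z\bgamma_t}Q\,]=G_t^{-1}e^{z\bgamma_t}Q,\qquad G_t\in\cU .
\end{equation}
Then $X_0=[Q]=I$ and $X_T=[P^{-1}X]=X$. Moreover $X_tX_s^{-1}=G_t^{-1}e^{z(\bgamma_t-\bgamma_s)}G_s$, so that
\[
\btau(X_tX_s^{-1})=(\bgamma_t-\bgamma_s)^\downarrow .
\]
By Lemma~\ref{lem:traj}, $X_t$ solves \eqref{eq:X} for a protocol $A$, and $\blambda(A_s)=\dot\bgamma_s^\downarrow=\bd$ a.e.\ by \eqref{eq:speed}.

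\medskip\noindent\emph{Non-uniqueness when $\btau\ne T\bd$.}
Both vectors are in decreasing order, so $\btau/T$ is not a permutation of $\bd$. Hence $\bgamma$ has at least two distinct velocities. Reordering its pieces gives a second path $\tilde\bgamma\ne\bgamma$, and the corresponding trajectory satisfies $\btau(\tilde X_tX_t^{-1})=(\tilde\bgamma_t-\bgamma_t)^\downarrow$. This is nonzero for some $t$, so the two protocols differ.

\medskip\noindent\emph{Uniqueness when $\btau=T\bd$.}
Now let $X_t$ be the trajectory of any $D$-protocol with response $X=Pe^{zT\bd}Q$. Fix $t$, and let $\mathbf n_1,\ldots,\mathbf n_n$ be the columns of
\[
N:=X_tQ^{-1}e^{-zt\bd}.
\]
We show that $N\in\cU$. We have $Ne^{zt\bd}=X_tQ^{-1}$ and $Ne^{-z(T-t)\bd}=X_{T,t}^{-1}P$. By \eqref{eq:triangle} and \eqref{eq:sandwich},
\[
\btau(Ne^{zt\bd})\prec t\bd,\qquad\btau(Ne^{-z(T-t)\bd})\prec-(T-t)\bd .
\]
In particular $h(\det N)=0$. The wedge product of the first $k$ columns of $Ne^{zt\bd}$ is a column of its $k$-th compound, so
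\[
h(\mathbf n_1\wedge\cdots\wedge\mathbf n_k)+t(d_1+\cdots+d_k)\le t(d_1+\cdots+d_k).
\]
In the same way, the last $n-k+1$ columns of $Ne^{-z(T-t)\bd}$ give
\[
h(\mathbf n_k\wedge\cdots\wedge\mathbf n_n)-(T-t)(d_k+\cdots+d_n)\le-(T-t)(d_k+\cdots+d_n).
\]
Thus both wedge products have $h\le0$.

Let $\iota_i$ denote contraction with the $i$-th coordinate functional. It is a linear map with integer coefficients, and
\[
\iota_i(\mathbf n_1\wedge\cdots\wedge\mathbf n_k)=\sum_{j=1}^k(-1)^{j-1}N_{ij}\;\mathbf n_1\wedge\cdots\wedge\widehat{\mathbf n_j}\wedge\cdots\wedge\mathbf n_k ,
\]
where the hat marks an omitted factor. Every term except the last contains $\mathbf n_k$. Therefore
\[
\iota_i(\mathbf n_1\wedge\cdots\wedge\mathbf n_k)\wedge(\mathbf n_k\wedge\cdots\wedge\mathbf n_n)=(-1)^{k-1}N_{ik}\det N\;\mathbf e_1\wedge\cdots\wedge\mathbf e_n .
\]
The left side has $h\le0$, so $h(N_{ik})\le0$ for all $i$ and $k$. Hence $N\in\cU$, and $X_t=[e^{zt\bd}Q]$ by Lemma~\ref{lem:factor}. The trajectory is thus determined by $X$, and so is the protocol:
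\[
\int_0^tA_r\,dr=\frac{d}{dz}\Big|_{z=0}[\,e^{zt\bd}Q\,].\qedhere
\]
\end{proof}

\section{Time-reversal and reachable covariance profiles}\label{sec:reversal}

Transposing the Picard series shows that the time-reversed protocol $A_{T-t}$ has response $X_T^\top$. Combined with uniqueness, this produces square roots.

\begin{proposition}\label{prop:root}
If $V\in\cG$ and $V=V^\top$, then $V=YY^\top$ for some $Y\in\cG$.
\end{proposition}

\begin{proof}
Let $A$ be the canonical protocol of $V$ on $[0,2]$. Its reversal has the same spectrum and the same response, so $A_{2-t}=A_t$ by Theorem~\ref{thm:main}. Hence $X_{1,0}=X_{2,1}^\top$, and $Y=X_{2,1}$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Suppose first that $\Sigma=X\Sigma_0X^\top$ with $X\in\cG$. Then i) is clear, and ii) follows from $\Sigma(z)\Sigma(-z)=X(z)\Sigma_0^2X(z)^{-1}$. For real $x$,
\begin{equation}\label{eq:compare}
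\lambda_n(\Sigma_0)^k\,\|\wedge^k\!X(x)\|^2\le\|\wedge^k\!\Sigma(x)\|\le\|\wedge^k\!\Sigma_0\|\,\|\wedge^k\!X(x)\|^2,
\end{equation}
and $\log\|\wedge^k\!\Sigma(x)\|=m_k(\log\blambda(\Sigma(x)))$. Dividing iii) by $2x$ and letting $x\to+\infty$, we see that iii) implies $\btau(X)\prec T\bd$. By Theorem~\ref{thm:main}, this in turn implies that $\Sigma$ is the profile of a $D$-protocol. For such a profile, iii) is \eqref{eq:SG} applied to the gain $xA_t$ \cite[Theorem 9]{SG}. These three properties are therefore equivalent.

If also $\Sigma=\tilde X\Sigma_0\tilde X^\top$ with $\tilde X\in\cG$, then $O=X^{-1}\tilde X$ satisfies $O\Sigma_0O^\top=\Sigma_0$. By \eqref{eq:compare}, $\btau(O)=0$, and so $O=I$.

It remains to construct $X$ from i) and ii). Put $M(z)=\Sigma(z)\Sigma(-z)$. On the imaginary axis $M=\Sigma\Sigma^*$, which is Hermitian and has the eigenvalues of $\Sigma_0^2$. In particular $\Sigma$ has entries in $\cB$. Let $\mu_j$ be the distinct eigenvalues of $\Sigma_0^2$, let $p_j$ be their Lagrange interpolation polynomials, and set $E_j(z)=p_j(M(z))$. The identity $E_jM=\mu_jE_j$ holds on the imaginary axis, hence everywhere. Consequently
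\[
F(z):=\sum_jE_j(0)E_j(z)\quad\text{satisfies}\quad FM=\Sigma_0^2F,\quad F(0)=I .
\]
Write $F=GW$ with $G\in\cU$ and $W\in\cG$. The matrix
\[
WMW^{-1}=G^{-1}\Sigma_0^2G
\]
has entries in $\cB$ by its first expression, and $h\le0$ by its second. It is thus bounded on $\re z\ge0$. Being Hermitian on the imaginary axis, it is also bounded on $\re z\le0$ by reflection. So it is constant, and equal to $\Sigma_0^2$.

It follows that the symmetric function $S=W\Sigma W^\top$ satisfies $S(z)S(-z)=\Sigma_0^2$. Replacing $z$ by $-z$ gives $S(-z)S(z)=\Sigma_0^2$, so $S(z)$ commutes with $\Sigma_0^2$. In an orthonormal eigenbasis of $\Sigma_0$ we therefore have $\Sigma_0=\bigoplus_j\sqrt{\mu_j}\,I$ and $S=\bigoplus_j\sqrt{\mu_j}\,V_j$. Each block $V_j$ is symmetric, with $V_j(0)=I$ and $V_j(z)V_j(-z)=I$, and hence is lossless. Proposition~\ref{prop:root} gives $V_j=Y_jY_j^\top$. Then $X=W^{-1}\bigoplus_jY_j$ lies in $\cG$, and $\Sigma=X\Sigma_0X^\top$.
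\end{proof}

\section{Optimality and the inverse problem}\label{sec:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $A$ have response $X$, and put $\bar\blambda=\frac1T\int_0^T\blambda(A_t)\,dt$. By \eqref{eq:sandwich}, $\btau(X)/T$ is a convex combination of permutations of $\bar\blambda$. With Jensen's inequality, this gives
\[
T\varphi(\btau(X)/T)\le T\varphi(\bar\blambda)\le J_\varphi(A).
\]
The canonical protocol attains the bound. If $\varphi$ is strictly convex, equality forces $\blambda(A_t)=\bar\blambda=\btau(X)/T$ a.e., and then $A$ is the canonical protocol.
\end{proof}

The implication from c) to b) below is modeled on the behavior of regular paths in buildings, cf.\ \cite{KLP}. We give a direct argument.

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
Conditions a) and b) are equivalent by Theorem~\ref{thm:opt}. If b) holds, then \eqref{eq:triangle} and \eqref{eq:sandwich}, applied to $X_T=X_{T,t}X_{t,s}X_s$, force $\btau(X_{t,s})=(t-s)\bd$. This gives c).

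Assume c) and fix a gap $k$. For $s,t\in[0,T]$ put
\[
W_{t,s}:=\wedge^kX_{t,s},\qquad\ell(t,s):=h(W_{t,s}).
\]
We have $\ell(t,s)\le C|t-s|$ with $C=k\|D\|$, and $\ell(t,r)\le\ell(t,s)+\ell(s,r)$ for times in any order. So $\ell$ is Lipschitz. Let $\Delta$ be the set of pairs $(t,s)$ with $0<t-s<\delta$. For such a pair, the largest exponent in $\wedge^ke^{z\btau(X_{t,s})}$ occurs only once. Taking compounds in \eqref{eq:smith}, we obtain
\begin{equation}\label{eq:rankone}
W_{t,s}=e^{z\ell(t,s)}(\mathbf u\mathbf v^\top+E),\qquad h(\mathbf u)=h(\mathbf v)=0,\quad h(E)<0 .
\end{equation}

\medskip\noindent\emph{Step 1: $\ell$ is additive on short intervals.}
Fix $(t,s)\in\Delta$, and consider $W_{t',s'}=W_{t',t}W_{t,s}W_{s,s'}$ with $\eta=|t'-t|+|s'-s|$. The bounds on the outer factors and their inverses give
\[
h(W_{t',t}\mathbf u)+h(\mathbf v^\top W_{s,s'})\ge-C\eta,\qquad h(W_{t',t}EW_{s,s'})\le h(E)+C\eta .
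\]
For small $\eta$ the rank-one term dominates, and
\[
\ell(t',s')=\ell(t,s)+h(W_{t',t}\mathbf u)+h(\mathbf v^\top W_{s,s'}).
\]
Thus, near each point of $\Delta$, $\ell$ is the sum of a function of its first argument and a function of its second. By compactness and subdivision, the alternating sum of $\ell$ over the corners of any closed rectangle in $\Delta$ vanishes. For $r<s<t<r+\delta$, apply this to $[s+\varepsilon,t]\times[r,s]$ and let $\varepsilon\downarrow0$. The result is
\begin{equation}\label{eq:additive}
\ell(t,r)=\ell(t,s)+\ell(s,r).
\end{equation}

\medskip\noindent\emph{Step 2: from short intervals to $[0,T]$.}
Take a partition $0=t_0<\cdots<t_p=T$ of mesh less than $\delta/2$. Let $\ell_j,\mathbf u_j,\mathbf v_j$ be the data in \eqref{eq:rankone} for its $j$-th interval. By \eqref{eq:additive}, $h(\mathbf v_{j+1}^\top\mathbf u_j)=0$, for otherwise the product of the two consecutive compounds would have $h<\ell_j+\ell_{j+1}$. Multiplying all the factors gives
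\begin{equation}\label{eq:product}
W_{T,0}=e^{z\sum_j\ell_j}\Big(\mathbf u_p\mathbf v_1^\top\prod_{j=1}^{p-1}(\mathbf v_{j+1}^\top\mathbf u_j)+E'\Big),\qquad h(E')<0 .
\end{equation}
Hence, using the first inequality in \eqref{eq:sandwich},
\[
m_k(\btau(X_T))=\sum_j\ell_j\ge\sum_jm_k\Big(\blambda\Big(\int_{t_{j-1}}^{t_j}A_r\,dr\Big)\Big).
\]
Along dyadic partitions the local averages of $A$ converge to $A$ in $L^1$, so the right side tends to $Tm_k(\bd)$.

We conclude that $m_k(\btau(X_T))\ge Tm_k(\bd)$ at every gap, as well as at $k=0$ and $k=n$. Between consecutive such indices, the right side is linear in $k$ and the left side is concave. So the inequality holds for all $k$. Since $\btau(X_T)\prec T\bd$, this proves b).

\medskip\noindent\emph{Continuous protocols.}
Suppose that $\|A_r-A_s\|\le\varepsilon$ for $r\in[s,t]$, and let $\btau=\btau(X_{t,s})$. The two inequalities in \eqref{eq:sandwich} give
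\[
\tau_k-\tau_{k+1}=2m_k(\btau)-m_{k-1}(\btau)-m_{k+1}(\btau)\ge(t-s)(d_k-d_{k+1}-2k\varepsilon).
\]
Thus c) follows from uniform continuity.

\medskip\noindent\emph{Piecewise constant protocols.}
Let $k$ be a gap. On the $j$-th interval of constancy, \eqref{eq:rankone} holds with $\ell_j=(t_j-t_{j-1})m_k(\bd)$ and with $\mathbf u_j=\mathbf v_j$ the first column of $\wedge^kU_j$. By the Cauchy--Binet formula, $\mathbf v_{j+1}^\top\mathbf u_j$ is the leading $k\times k$ minor of $U_{j+1}^\top U_j$. The expansion \eqref{eq:product} shows that $m_k(\btau(X_T))=Tm_k(\bd)$ if and only if none of these minors vanishes. As in Step 2, equality at all gaps is equivalent to b).
\end{proof}

\section{Finite mixtures and quantum ensembles}\label{sec:further}

The canonical protocol governs the optimal steering of a large finite number of species.

\begin{corollary}
Let $\Sigma$ satisfy i) and ii) of Theorem~\ref{thm:cov}, and let $A^\star$ be the associated canonical protocol. Let $z_1,z_2,\ldots$ be a bounded sequence of distinct real numbers. For each $p$, some protocol $A^{(p)}$ minimizes attention subject to $\Sigma_T(z_j)=\Sigma(z_j)$ for $j\le p$. For any choice of these minimizers, $A^{(p)}\to A^\star$ in $L^2$.
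\end{corollary}

\begin{proof}
Attention is the squared $L^2$ norm. If protocols converge weakly in $L^2$, then for fixed $z$ their trajectories are bounded and equicontinuous, and every limit solves the limiting equation \eqref{eq:X}. So the constraints are preserved under weak limits. Since $A^\star$ is feasible, minimizers exist and $\|A^{(p)}\|_{L^2}\le\|A^\star\|_{L^2}$.

Any weak limit point of $(A^{(p)})$ matches $\Sigma$ at every $z_j$, hence everywhere. Its norm is at most that of $A^\star$, so it equals $A^\star$ by Theorems~\ref{thm:cov} and \ref{thm:opt}. Weak convergence and the norm bound give strong convergence.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:opt} and \ref{thm:kalman} also hold for Hermitian gains. One omits reality from the definitions of $\cB$ and $\cG$, writes $X(z)^{-1}=X(-\bar z)^*$, and takes $U_t\in U(n)$ with $U_t^*$ in place of $U_t^\top$. The proofs are unchanged. For $z=i\xi$, these theorems describe the propagators that a Hamiltonian with fixed energy levels can generate, as functions of the field amplitude $\xi$. Uniqueness then yields a Paley--Wiener theorem for every compact matrix group.

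\begin{corollary}
Let $K\subset U(n)$ be a closed subgroup with Lie algebra $\mathfrak k$. A function $V:\mathbb R\to K$ is the value at time $T$ of a solution of
\[
\dot V_t(\xi)=\xi\,\Omega_tV_t(\xi),\qquad V_0(\xi)=I,
\]
with $\Omega_t\in\mathfrak k$ measurable and $\|\Omega_t\|\le1$, if and only if $V(0)=I$ and $V$ extends to an entire function of exponential type at most $T$.
\end{corollary}

\begin{proof}
Necessity follows from the Picard series. Conversely, $X(z)=V(-iz)$ is lossless with $h(X^{\pm1})\le T$. Its canonical protocol therefore has $\|A_t\|\le1$, and it suffices to show that $\Omega_t:=iA_t$ lies in $\mathfrak k$.

The group $K$ is the stabilizer of a nonzero vector $\mathbf w$ in some finite-dimensional unitary representation $\pi$ of $U(n)$ \cite[Theorem 0.5.2]{Bredon}. The entries of $\pi(g)$ are polynomials in the entries of $g$ and in $1/\det g$, so $\pi$ preserves the classes $\cU$ and $\cG$. Applying $\pi$ to \eqref{eq:smith} in a basis of weight vectors shows that $d\pi(A_t)$ is the canonical protocol of $\pi(X)$.

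On the other hand, $\pi(X)=1\oplus\tilde X$ on $\mathbb C\mathbf w\oplus\mathbf w^\perp$. If $\tilde A$ is the canonical protocol of $\tilde X$, then $0\oplus\tilde A_t$ is also canonical for $\pi(X)$. By uniqueness $d\pi(A_t)\mathbf w=0$ a.e., which means that $iA_t\in\mathfrak k$.
\end{proof}

\section{Numerical Example}\label{sec:example}

\subsection{Setup}

Let $n=3$ and $T=1$. Let $R_{12}$ and $R_{13}$ be the rotations by $\pi/4$ in the $(x_1,x_2)$- and $(x_1,x_3)$-planes, and put $R=R_{12}R_{13}$. For any $\Sigma_0\in\mathbb S^3_{++}$, consider the target $X\Sigma_0X^\top$ with
\[
X(z)=e^{z\mathbf a}\,Re^{z\mathbf b}R^\top,\qquad\mathbf a=(3,0,-3),\quad\mathbf b=(2,-1,-1).
\]
The obvious protocol performs the two deformations in succession, over times $\theta$ and $1-\theta$. Its attention is
\[
\frac6\theta+\frac{18}{1-\theta}\ge24+12\sqrt3\approx44.78 .
\]

\subsection{The canonical protocol}

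Let $\bd=(5,-1,-4)$, $\mathbf p=\frac13(1,-2,1)$ and $\mathbf q=\frac12(1,1,-2)$. Then
\[
\mathbf b=\tfrac13\bd+\mathbf p,\qquad\mathbf a=\tfrac12\bd+\mathbf q,\qquad\mathbf p+\mathbf q=\tfrac16\bd .
\]
Since $e^{z\mathbf p}$ commutes with $R_{13}$ and $e^{z\mathbf q}$ commutes with $R_{12}$,
\[
X(z)=e^{z\bd/2}\;\big(R_{12}e^{z\bd/6}R_{12}^\top\big)\;\big(Re^{z\bd/3}R^\top\big).
\]
So $X$ is also the response of the $\diag(\bd)$-protocol with $U_t=R$ on $[0,\frac13)$, $U_t=R_{12}$ on $[\frac13,\frac12)$, and $U_t=I$ on $[\frac12,1]$.

The two changes of frame are $R_{13}$ and $R_{12}$, whose leading minors equal $1/\sqrt2$ or $1$. By Theorem~\ref{thm:kalman} this protocol is canonical, and $\btau(X)=(5,-1,-4)$. The least attention is therefore $25+1+16=42$, and no other protocol attains it. If the spectrum $\{2,0,-2\}$ of the example in \cite{SG} is imposed instead, Remark~\ref{rem:time} shows that the target is reachable exactly when $T\ge5/2$.

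\section{Conclusion}\label{sec:conclusion}

For a continuum of mobilities, isospectral steering is governed by a single invariant of the target, its type vector. Majorization of this vector decides which spectra and horizons are feasible, for state-transition matrices and for covariances from any common initial value. The same vector, divided by $T$, is the spectrum of a unique protocol, which is optimal for all convex spectral costs. Whether a given isospectral protocol is optimal can be decided on arbitrarily short time intervals.

Several questions remain. For finitely many mobilities, Theorem~\ref{thm:main} turns reachability into interpolation by lossless functions of constrained type, and we have not given a finite test for that problem. When the target need only be met within a tolerance, one would like to know how the least feasible type vector depends on the tolerance. Finally, diffusion destroys the invariance under reparametrization of time, and the reachable profiles in the presence of noise remain to be described.

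\end{document}
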